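# Complete Template-based Synthesis of Error-Tolerant Programs with Exponentials and Logarithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In template-based synthesis, a programmer supplies a program with unknown coefficients and asks for values that make it correct. Goharshady, Hitarth, Mohammadi and Motwani reduce this problem to Quadratic Programming (QP). Their reduction is sound and semi-complete: it succeeds at some unspecified degree, provided that the program is polynomial, its variables are bounded, and its invariants and post-condition are strongly positive.

We extend this result to programs with arbitrarily nested exponentials and logarithms, unbounded variables and unbounded unknown coefficients. Our only hypothesis is *tolerance*: the desired program must remain correct when each call to exp or log errs by a given $\delta>0$. Polynomial arithmetic stays exact, so the hypothesis is vacuous for polynomial programs. From a sketch and $\delta$ we construct one QP, using an elementary degree bound fixed in advance. It is feasible if a $\delta$-tolerant solution exists, and its feasibility implies that the sketch is solvable. The exponentials and logarithms are removed in polynomial time. Hence distinguishing tolerantly solvable sketches from unsolvable ones is $\exists\forall\mathbb R$-complete and in PSPACE, although the solutions themselves may have non-elementary size. No transcendence conjecture is used.

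## 1 Introduction

***Template-based Synthesis.*** A sketch is a partial program whose missing expressions are templates with unknown real coefficients. Filling it in means finding coefficients under which every verification condition holds in every state. This is an $\exists\forall$ problem over the reals.

***Completeness.*** Goharshady et al. [GHMM] eliminate the universal quantifier with positivity theorems and obtain a QP. Their main theorem says that this reduction is sound and, for bounded polynomial programs with strongly positive invariants and post-conditions, complete at a sufficiently large degree. They identify the restriction to polynomials as their main limitation. It excludes sigmoids, entropies, log-likelihoods and exponential decay. Lifting it with no hypothesis at all would settle Tarski's problem on the decidability of real exponentiation (Section 4).

***Our Setting.*** We allow exp and log everywhere, including around the holes. A solution is *$\delta$-tolerant* if it stays correct when every exponential may be off by a factor in $[e^{-\delta},e^{\delta}]$ and every logarithm by an additive error of at most $\delta$.

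**Example 1.** Consider the following sketch.

```
@pre: x >= 0;
y = exp(x);
z = t0 + t1*x + t2*x*x;
@post: x*x <= z <= y;
```

The choice $z=x^2$ is $\frac12$-tolerant, since $x^2e^{-x}\le 4e^{-2}<e^{-1/2}$ for $x\ge0$. The variables are unbounded, and one inequality of the post-condition holds with equality.

***Our Contributions.***

- *Completeness at a known degree.* Given a sketch and a rational $\delta>0$, our algorithm terminates. It either returns an exactly correct program or correctly reports that no $\delta$-tolerant one exists. One QP decides which happens (Theorems 12 and 13).
- *A uniform relaxation.* For every choice of the unknown coefficients, polynomially many values of exp, together with a polynomial-size system of algebraic constraints, suffice to verify a $\delta$-tolerant program. We call the arguments of these values *anchors*. Neither their number nor the constraint system depends on the coefficients (Theorem 9).
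- *Complexity.* Distinguishing sketches with a $\delta$-tolerant solution from sketches with no solution is polynomial-time equivalent to polynomial synthesis (Theorem 14).

***Novelty.*** The difficulty specific to synthesis is uniformity in the unknown coefficients. They can move the relevant part of the graph of exp arbitrarily far away, so no fixed semialgebraic enclosure of that graph suffices. We treat the anchors as additional unknowns and bound their number. The quantifier alternation can then be handled without a search over approximation levels.

***Limitations.*** Completeness covers tolerant solutions only. Our guarantees are theoretical, and we report no implementation. Writing a solution down may take non-elementary time, which is unavoidable in binary notation.

***Related Works.***

- *Polynomial synthesis.* PolyQEnt [C+a] implements the reductions used in [GHMM]. Chatterjee et al. [C+b] remove compactness and strictness assumptions with the Krivine–Stengle Positivstellensatz, for which Lombardi, Perrucci and Roy [LPR] give uniform degree bounds. We claim no novelty for the polynomial case.
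- *Approximate decision procedures.* Our promise problem is modeled on the $\delta$-decidability of Gao, Avigad and Clarke [GAC]. Kong, Solar-Lezama and Gao [KSG] develop it for $\exists\forall$ problems. Both works require bounded quantifiers and perturb the polynomial constraints as well. Polynomial enclosures of exp on compact intervals appear in [LP].
- *Real exponentiation.* Its theory is model complete [W], and decidable under Schanuel's conjecture [MW, BG]. Binyamini, Carmon and Novikov [BCN] prove sharp preparation theorems for structures containing exp. Our proof borrows two ideas from this area: closing under logarithms before adjoining exponentials one at a time [R, DMM], and bounding the number of orders of magnitude by a dimension count [W]. We also use the decomposition of Frank and Tardos [FT].

***Organization.*** Section 2 defines the problem. Section 3 gives the algorithm and proves it sound and complete. Section 4 determines the complexity and explains the limitations.

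## 2 Template-based Synthesis of Exp-Log Programs

We write $\|\cdot\|$ for the maximum norm. Functions such as exp and ln act on vectors coordinatewise.

***Syntax.*** Expressions are built from rational constants, program variables and template variables $t=(t_1,\dots,t_m)$, using $+$, $-$, $\times$, exp and log. We put $\log a=\ln a$ for $a>0$ and $\log a=0$ otherwise. An assertion is a Boolean combination of inequalities between expressions.

***Sketches.*** As in [GHMM], a sketch $\Gamma$ has finitely many locations and transitions. Each transition is labeled by an assertion on the old and new values of the variables. A cutset contains the initial and final locations and meets every cycle. Every cutpoint carries an assertion: the pre-condition, the post-condition or an invariant. A *basic path* joins two cutpoints and has no cutpoint in its interior.

***Solutions.*** A *violation* is an execution of a basic path whose first state satisfies its assertion and whose last state falsifies its assertion. A vector $t\in\mathbb R^m$ is a *solution* if it admits no violation. This is the inductive validity of [GHMM].

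In a *$\delta$-violation*, each evaluation of $\exp(a)$ may return any $b>0$ with $|\ln b-a|\le\delta$. Each evaluation of $\log b$ with $b>0$ may return any $a$ satisfying the same inequality. We call $t$ *$\delta$-tolerant* if it admits no $\delta$-violation.

***The Problem.*** The input is $\Gamma$ and a positive rational $\delta$, with numbers written in binary. We must return a solution or report correctly that no $\delta$-tolerant solution exists.

***QP.*** A QP is a conjunction of polynomial constraints of degree at most two. Every existential formula over $(\mathbb R,+,\times,<)$ can be converted in polynomial time into a system of quadratic equations with the same projection to the free variables. We use this standard fact freely.

## 3 Our Algorithm

### 3.1 Overview of the Algorithm

***Step 1: Encoding Violations.*** The interior locations of a basic path are distinct, so its length is at most the number of locations. Unroll the system that many times, using existential variables for the locations, the states and the values of subexpressions. Replace the $i$-th call to exp or log by a pair $(x_i,y_i)$ with $y_i>0$, intended to satisfy $y_i=\exp(x_i)$. A logarithm of a non-positive number leaves its pair unconstrained.

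This gives an existential polynomial formula $\mathrm{Bad}(t,x,y)$ of polynomial size, with $x,y\in\mathbb R^n$. We may assume $n\ge1$. A vector $t$ admits a $\delta$-violation exactly when
$$\exists x,y\quad \mathrm{Bad}(t,x,y)\ \wedge\ \|\ln y-x\|\le\delta. \tag{1}$$
The case $\delta=0$ describes violations.

***Step 2: Introducing Anchors.*** We add unknowns $\alpha$ and $\beta$, intended to satisfy $\beta=\exp(\alpha)$. We require that no point of $\mathrm{Bad}$ be algebraically consistent with these sample values of exp.

***Step 3: Reduction to QP.*** We eliminate the universal variables with the Real Nullstellensatz. We also replace $\beta=\exp(\alpha)$ by a second, finer consistency condition.

***Step 4: Constraint Solving.*** We test the QP for feasibility. If it is feasible, we recover accurate anchors and read off a solution.

### 3.2 Mathematical Toolkit

A formula has *format* $L$ if it has at most $L$ variables and at most $2^L$ integer polynomials, each with degree and coefficient bit-size at most $2^L$. A set has format $L$ if it has a quantifier-free definition of that format.

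**Theorem 2 (Quantifier elimination [BPR]).** *A prenex formula of format $L$ with at most two quantifier blocks defines a set of format $L^{O(1)}$.*

**Theorem 3 (Effective Real Nullstellensatz [LPR]).** *Real polynomials $f_1,\dots,f_a$ of degree at most two in $b$ variables have no common real zero if and only if $1+\sigma=\sum_i g_if_i$ for some polynomials $g_i$ and some sum of squares $\sigma$. The degrees can be bounded by an explicit elementary function of $a$ and $b$ alone.*

***Consistency.*** A linear form or map has *height* at most $h$ if its coefficients are integers in $[-h,h]$ divided by a common integer in $[1,h]$. For $N\ge2$, a pair $(a,a')$ of reals is *$N$-compatible* if
$$|a-a'|<1/N,\qquad\text{or}\qquad aa'>0,\quad |a|>N,\quad |a'|>N\ln|a|.$$
This condition is open, and it becomes stronger as $N$ grows. A pair $(x,u)$ of vectors is *$N$-consistent* if $(\varphi(x),\varphi(u))$ is $N$-compatible for every linear form $\varphi$ of height at most $N$.

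We first show that a short polynomial formula can enforce consistency.

**Lemma 4.** *Let $x\in\mathbb R^n\setminus\{0\}$, let $|x_i|=\|x\|$, and let $Q\ge1$ be an integer. Then $x=\lambda v+x'$, where $v\in\mathbb Z^n$,*
$$1\le|v_i|=\|v\|\le Q^n,\qquad \lambda=\|x\|/\|v\|,\qquad \|x'\|\le\lambda/Q,\qquad x'_i=0,$$
*and $v$ and $x'$ vanish wherever $x$ does.*

*Proof.* Dirichlet's approximation theorem gives an integer $1\le q\le Q^n$ and $v\in\mathbb Z^n$ with $\|qx/\|x\|-v\|<1/Q$. Then $\|v\|=q$, and $v$ agrees with every integer coordinate of $qx/\|x\|$. ∎

**Lemma 5.** *In time polynomial in $n$ and $\log N$, one can construct an existential polynomial formula $\mathrm{Rel}_N(x,y)$ on $\mathbb R^n\times\mathbb R^n$ such that:*

1. *$\mathrm{Rel}_N(x,\exp x)$ holds for every $x$.*
2. *If $\mathrm{Rel}_N(x,y)$ holds, then $y>0$ and $(x,\ln y)$ is $N$-consistent.*

*Proof.* Put $Q=4nN$, $A=2n^2NQ^n$, $F=8N^2$, $T=AF^2$ and $K=2NAT^2$. The formula asserts that there are nonzero $v_1,\dots,v_n\in\mathbb Z^n$ of norm at most $Q^n$, and reals $\lambda_i,\mu_i\ge0$, with
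$$x=\sum_i\lambda_iv_i,\qquad \ln y=\sum_i\mu_iv_i,\qquad \exp(\pm\mu_i/K)\ge1\pm\lambda_i/K,$$
$$\lambda_i\ge Q\|v_{i+1}\|\lambda_{i+1},\qquad \mu_i\ge Q\|v_{i+1}\|\mu_{i+1}.$$
Use $z_i=\exp(\mu_i/K)\ge1$ as a variable in place of $\mu_i$. Represent the $v_i$ by their bits and compute powers by repeated squaring. All conditions then become polynomial, and the formula has the required size.

For (1), apply Lemma 4 repeatedly, pad with $\lambda_i=0$, and take $\mu=\lambda$.

For (2), consider a form $k/c$ of height at most $N$, with values $a$ at $x$ and $a'$ at $\ln y$. If $k$ is orthogonal to every $v_i$, both values vanish. Otherwise let $j$ be the first index with $k\cdot v_j\ne0$. By symmetry, assume $k\cdot v_j\ge1$. The later terms decay geometrically, so
$$\lambda_j/(2N)\le a\le A\lambda_j,\qquad a'\ge\mu_j/(2N).$$
If $\lambda_j<T$, the two exponential inequalities give $|\mu_i-\lambda_i|\le T^2/K$ for all $i\ge j$. Hence $|a-a'|\le AT^2/K<1/N$.

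If $\lambda_j\ge T$, then $a>N$ and
$$\mu_j\ge K\ln(1+\lambda_j/K)\ge F\ln(1+\lambda_j/F)>4N^2\ln\lambda_j.$$
Hence $a'>2N\ln\lambda_j\ge N\ln a$. ∎

The next lemma says that rational functions in few variables have few independent orders of magnitude.

**Lemma 6.** *Let $f_0,\dots,f_a$ be quotients of rational polynomials in $a$ variables, of degree at most $D$ and coefficient bit-size at most $b$. Let $\Delta>(2(a+1)D)^a$ be an integer. At every point where no numerator or denominator vanishes, some $c\in\mathbb Z^{a+1}$ with $0<\|c\|<\Delta$ satisfies*
$$\Big|\sum_i c_i\ln|f_i|\Big|\le\Delta^{O(a)}b.$$

*Proof.* Write $f_i=p_i/q_i$ with integer polynomials. Consider the $\Delta^{a+1}$ products $\prod_ip_i^{c_i}q_i^{\Delta-c_i}$ with $0\le c_i<\Delta$. They lie in a space of dimension at most $(2(a+1)D\Delta)^a<\Delta^{a+1}$. By Cramer's rule, they satisfy a nontrivial integer linear relation of bit-size $\Delta^{O(a)}b$.

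At the given point, the two terms of largest absolute value in this relation are within a factor $\Delta^{a+1}$ of each other. Take the logarithm of their ratio. ∎

***Local Size.*** In the next two lemmas, $D\ge2$ and $C=20nD^2$. For a nonzero real polynomial $p$ of degree at most $D$ in at most $n$ variables, write
$$p_{(a)}=\partial^ap/a!,\qquad \Lambda_p(x)=\ln\max_a|p_{(a)}(x)|.$$

**Lemma 7.** *Let $\rho=\|x-\xi\|$.*

1. *$|\Lambda_p(x)-\Lambda_p(\xi)|\le C\ln(2+\rho)$.*
2. *There are multi-indices $a,a'$ such that $p_{(a)}(x)$ and $p_{(a)}(\xi)$ are nonzero, and $\zeta=\ln|p_{(a')}(x)/p_{(a)}(x)|$ satisfies*
$$0\le\zeta\le C\ln(2+\rho),\qquad \big|\ln|p_{(a)}(\xi)|-\Lambda_p(x)\big|\le1+\zeta.$$

*Proof.* Taylor's formula reads $p_{(a)}(\xi)=\sum_{b\ge a}\binom ba p_{(b)}(x)(\xi-x)^{b-a}$. It shows that the largest coefficient changes by a factor of at most $(D+1)^n(1+\rho)^D$. This proves (1).

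For (2), put $W=2^{D+1}(D+1)^n(1+\rho)$ and choose $a$ maximizing $|p_{(a)}(x)|W^{|a|}$. The terms with $b\ne a$ sum to at most $|p_{(a)}(x)|/2$ in absolute value. Choose $a'$ attaining $\Lambda_p(x)$. Then $0\le\zeta\le D\ln W$, and both claims follow. ∎

***Walls.*** Consider at most $D$ real polynomials $P(x,y)=\sum_kp_k(x)y^k$ of degree at most $D$, where $y$ has $n$ coordinates and $x$ has at most $n$. A *wall* is an ordered pair of nonzero terms $p_ky^k$ and $p_{k'}y^{k'}$ of the same polynomial. Its *slope* is $\kappa=k-k'$. We compare the two terms using
$$H_x(u)=\kappa\cdot u+\Lambda_{p_k}(x)-\Lambda_{p_{k'}}(x).$$

**Lemma 8.** *Let $1/D\le\varepsilon\le1$ and $u^*-u\in\mathbb Rv$. Suppose that, for every wall with $\kappa\cdot v\ne0$, the numbers $H_x(u)$ and $H_x(u^*)$ have the same sign and absolute value at least $C$. Then there are a vector $a$ with entries in $[0,\varepsilon]$ and a vector $z\in[1,1+\varepsilon]^n$ such that each $P$ has the same sign at $(x+a,z\exp u)$ and at $(x+a,z\exp u^*)$.*

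*Proof.* For each nonzero $P$, choose $k_0$ maximizing $\Lambda_{p_k}(x)+k\cdot u$, and let $S$ be the exponential of this maximum. Let $P^*$ be the sum of the terms with $k\cdot v=k_0\cdot v$. As a polynomial in $(a,z)$, the expression $P^*(x+a,z\exp u)$ has largest coefficient $S$ in absolute value.

We choose $(a,z)$ so that, simultaneously for all $P$,
$$|P^*(x+a,z\exp u)|\ge(8D^3)^{-2nD}S. \tag{2}$$
To do so, first consider $D$ nonzero univariate polynomials of degree at most $D$. Any closed interval of length $\varepsilon$ in $[0,2]$ contains a point $w$ at distance at least $\varepsilon/(2D^2)$ from each of their roots $\gamma$. Then $|w-\gamma|\ge(1+|\gamma|)/(8D^3)$. By factoring, each polynomial has absolute value at $w$ at least $(8D^3)^{-D}$ times its largest coefficient. Now fix the variables one at a time, applying this to the univariate coefficient polynomial that contains the current largest coefficient. This yields (2).

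The remaining terms of $P$ sum to at most $(D+1)^{2n}2^De^{-C}S$ in absolute value, which is smaller than the bound in (2). Replacing $u$ by $u^*$ multiplies $P^*$ and the $k_0$-term by the same positive factor. By hypothesis, the same relative bound on the remaining terms holds there. So $P$ has the sign of $P^*$ at both points. ∎

### 3.3 The Anchor Theorem

For $X\subseteq\mathbb R^m\times\mathbb R^n\times\mathbb R_{>0}^n$, let $X_t$ denote its fiber over $t\in\mathbb R^m$.

**Theorem 9 (Anchors).** *There is a polynomial $p$ with the following property. Let $X$ have format $L$, let $\delta\ge2^{-L}$, and put $M=p(L)$ and $N=2^{p(L)}$. For every $t\in\mathbb R^m$ there is $\alpha\in\mathbb R^M$ such that, whenever*

- *$(x,y)\in X_t$,*
- *$\|\alpha'-\alpha\|\le N^{-3}$, and*
- *$((x,\alpha),(\ln y,\alpha'))$ is $N$-consistent,*

*the set $X_t$ contains a point $(x^*,y^*)$ with $\|\ln y^*-x^*\|<\delta$. If $m=0$, the same holds with the single anchor $\alpha=1$.*

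The proof removes one coordinate of $x$ at a time. At each stage we find a center near $x$, built from logarithms of polynomials in $t$ and in earlier anchors. If the center is close enough, consistency forces $\ln y\approx x$. Otherwise there is a direction along which $\ln y$ can move almost freely, and we project along it.

We use coordinates $(x,u)$ with $u=\ln y$. Formulas are always polynomial in $y$.

***The Sets.*** Put $\varepsilon=2^{-L}/(10n)$. For $I\subseteq\{1,\dots,n\}$, regard $\mathbb R^I$ as a coordinate subspace of $\mathbb R^n$. For $Z\subseteq\mathbb R^I\times\mathbb R^n$ and an integer $c\ge0$, let $Z^{[c]}\subseteq\mathbb R^I\times\mathbb R^n$ consist of the points that differ from a point of $Z$ by at most $c\varepsilon$ in $x$ and at most $c\ln(1+\varepsilon)$ in $u$.

Start with $Z_0=X_t$ and $I_0=\{1,\dots,n\}$. Given an index $i\in I_j$, vectors $\xi,v\in\mathbb R^{I_j}$ and reals $r,R,Q$, put $I_{j+1}=I_j\setminus\{i\}$ and
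$$Z_{j+1}=\{(x',u)\in\mathbb R^{I_{j+1}}\times\mathbb R^n:\ \exists\lambda\in[r,R],\ \ Q\|x'\|\le\lambda,\ \ (\xi+\lambda v+x',u)\in Z_j^{[2]}\}. \tag{3}$$
Collect $Q$ and the data $(\xi,v,r,R)$ of all stages into a vector $\tau$ of $O(n^2)$ parameters. Entries not yet used are zero.

For each sequence of removed indices, $Z_j^{[1]}$ and $Z_j^{[3]}$ have existential definitions of format $L^{O(1)}$, with $t$ and $\tau$ free. Apply Theorem 2 once to each of these definitions. Quantifier elimination is never applied to its own output, so the degrees do not compound.

Let $\mathcal P$ be the set of all resulting polynomials $\sum_kp_k(t,\tau,x)y^k$. Let $\mathcal Q\subseteq\mathbb Z[t,\tau,x]$ consist of the Taylor coefficients, with respect to $x$, of all the $p_k$.

***The Constants.*** We choose the following in order. None depends on $t$.

1. An integer $D=2^{L^{O(1)}}$ that bounds $1/\varepsilon$, $|\mathcal P|$, and the degrees and bit-sizes in $\mathcal P$ and $\mathcal Q$. Put $C=20nD^2$, $Q=8nD$ and $V=Q^n$.
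2. The number $s$ of variables in $(t,\tau,x)$. Put $\ell=n(s+2)$ and $M_0=3+\ell(m+3)$.
3. An integer $\Delta=2^{L^{O(1)}}$ for which Lemma 6 applies with $m+M_0$ variables, and hence with fewer.
4. A height bound $h=((2n+M_0)h_0)^{n+1}$. Here $h_0=(\Delta V)^{c_0n}$ for a sufficiently large absolute constant $c_0$.
5. A sufficiently large integer $E=2^{L^{O(1)}}$, as follows. Let $\widehat{\mathcal Q}$ consist of $\mathcal Q$ and all polynomials obtained from it by replacing the entries of $(\tau,x)$ with linear forms of height at most $h$ in at most $M_0$ variables. We require $E^{1/10}$ to exceed all preceding constants, the total bit-size of each member of $\widehat{\mathcal Q}$, and the error in Lemma 6 for these polynomials and their quotients.

Elementary inequalities that hold for all large $E$ under these requirements are used without comment.

***Towers.*** A *tower* for $(t,\Omega)$ is a sequence of lists $B_0\subseteq B_1\subseteq\dots\subseteq B_\ell=B$ of at most $M_0$ reals, with $B_0=(1,E^3,\Omega)$ and the following property for each $l<\ell$.

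> Let $q\in\mathcal Q$, and let the entries of $(\tau,\xi)$ be forms of height at most $h$ in $B_l$. If $q(t,\tau,\xi)\ne0$, then $\ln|q(t,\tau,\xi)|$ is within $E$ of a form of height at most $\Delta$ in $B_{l+1}$.

**Lemma 10.** *Every $(t,\Omega)$ has a tower. If $m=0$ and $\Omega$ is sufficiently large, one may take $B_l=(1,E^3,\Omega,\ln\Omega,\dots,\ln^{(l)}\Omega)$, where $\ln^{(l)}$ is the $l$-fold iterate.*

*Proof.* Call a list *independent* if no integer combination with coefficient vector $0<\|c\|<\Delta$ has absolute value at most $E$. To form $B_{l+1}$, go through the finitely many numbers $\ln|q(t,\tau,\xi)|$ in the definition. Append each one that keeps the part of the list outside $B_0$ independent. A rejected number has a nonzero coefficient in some relation, and dividing by that coefficient gives the required approximation.

Every entry of $B_{l+1}$ outside $B_0$ has the form $\ln|\hat q(t,B_l)|$ with $\hat q\in\widehat{\mathcal Q}$. By Lemma 6 there are at most $m+|B_l|$ such entries. Thus $|B_{l+1}|\le|B_l|+m+3$, and $|B|\le M_0$.

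Now let $m=0$. Substitute $1$ and $E^3$ for the first two variables of $\hat q$. If the resulting polynomial is nonzero, its value at $(\Omega,\dots,\ln^{(l)}\Omega)$ is asymptotic to its lexicographically leading term as $\Omega\to\infty$. The coefficient of that term is a rational of bit-size less than $E-1$. So the logarithm of the absolute value is eventually within $E$ of an integer combination of $\ln\Omega,\dots,\ln^{(l+1)}\Omega$ with coefficients at most $D$. Only finitely many $\hat q$ occur. ∎

**Lemma 11.** *Let $B$ be the last list of a tower for $(t,\Omega)$. Suppose that $(x,u)\in Z_0$, that $QV\|x\|\le\Omega$, and that $((x,B),(u,B))$ is $E^4$-consistent. Then $Z_0$ contains a point $(x^*,u^*)$ with $\|u^*-x^*\|<\delta$.*

*Proof.* We construct sets $Z_j$ by (3), vectors $x_j,u_j\in\mathbb R^{I_j}$ and offsets $\omega_j\in\mathbb R^n$. We start from $(x_0,u_0,\omega_0)=(x,u,0)$ and maintain three invariants.

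- $(x_j,\omega_j+u_j)\in Z_j$ and $\|x_j\|\le\|x\|$.
- The entries of $\omega_j$, and the parameters chosen so far, are linear forms in $B_{j(s+2)}$.
- $x_j$ is a linear function of $(x,B)$, and $u_j$ is the same function of $(u,B)$.

Part (d) checks that all forms used have height at most $h$. The tower property and the consistency hypothesis therefore apply to them.

The *defect* of a point $(z,w)\in Z_j$ is $\|w-\omega_j-z\|$. We stop when the current point has defect below $\varepsilon$. This holds automatically if $I_j$ is empty.

Fix a stage with $I=I_j$ nonempty, and write $\omega=\omega_j$. Walls refer to the polynomials defining $Z_j^{[1]}$ and $Z_j^{[3]}$, with $t$ and $\tau$ substituted.

**(a) Finding a center.** Let $\theta$ be the least number such that the walls with $|H_{x_j}(\omega+x_j)|\le\theta$ have slopes whose restrictions to $I$ span $\mathbb R^I$. Put $\theta=\infty$ if there is no such number. We construct centers $\xi_0=0,\xi_1,\dots$ in $\mathbb R^I$ until $\rho_l=\|x_j-\xi_l\|$ satisfies
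$$\rho_l\le\max(E^4,2V\theta). \tag{4}$$

Suppose (4) fails at $l$. Choose $|I|$ walls with independent restricted slopes and $|H_{x_j}(\omega+x_j)|\le\theta$. For each of the at most $2n$ polynomials $p$ involved, apply Lemma 7(2) to $x_j$ and $\xi_l$. Let $\zeta_l$ be the largest resulting $\zeta$.

By the tower property, each $\Lambda_p(x_j)$ is within $1+E+\zeta_l$ of a form of height at most $\Delta$ in the next list of the tower. Substitute these forms into the functions $z\mapsto H_{x_j}(\omega+z)$, and let $\xi_{l+1}\in\mathbb R^I$ be their common zero. Cramer's rule and Lemma 7 give
$$\rho_{l+1}\le V(\theta+2+2E+2\zeta_l),\qquad \zeta_l\le C\ln(2+\rho_l).$$
In particular $\rho_{l+1}\le\rho_l$.

If (4) also fails at $l+1$, then $E^4<\rho_{l+1}\le8V\zeta_l$. Consequently
$$\zeta_l\ge E^3,\qquad \zeta_{l+1}\le C\ln(2+8V\zeta_l)\le\zeta_l/(4\Delta).$$
Suppose (4) failed at all of $0,\dots,s+1$. Every integer combination of $\zeta_0,\dots,\zeta_s$ with $0<\|c\|<\Delta$ would then have absolute value at least $E^3/2$. But each $\zeta_l$ is the logarithm of the absolute value of a quotient of members of $\mathcal Q$, all evaluated at the same point $(t,\tau,x_j)\in\mathbb R^s$. This contradicts Lemma 6.

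So (4) holds for some $l\le s+1$. Write $\bar\xi$ for that center and $\rho$ for its distance from $x_j$. Note that $\rho\le\|x_j\|$.

If $\rho\le E^4$, compatibility of the coordinates of $x_j-\bar\xi$ with those of $u_j-\bar\xi$ gives $\|x_j-u_j\|<E^{-4}<\varepsilon$, and we stop. From now on, $E^4<\rho\le2V\theta$.

**(b) Finding a free direction.** Using one more list of the tower, approximate every $\Lambda_p(\bar\xi)$ within $E$ by a form of height at most $\Delta$. For each wall, substitute these forms into $z'\mapsto H_{\bar\xi}(\omega+z')$. This gives an affine function $g$ on $\mathbb R^n$ with slope $\kappa$. By Lemma 7(1),
$$|H_z(\omega+z')-g(z')|\le2E+2C\ln(2+\|z-\bar\xi\|) \tag{5}$$
for all $z\in\mathbb R^I$ and $z'\in\mathbb R^n$.

We now choose $\xi\in\mathbb R^I$, a nonzero $v\in\mathbb Z^I$, an index $i$ with $|v_i|=\|v\|\le V$, and reals $E^3\le r\le R$. They define the region
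$$U=\{\xi+\lambda v+x':\ r\le\lambda\le R,\ \ x'\in\mathbb R^{I\setminus\{i\}},\ \ \|x'\|\le\lambda/Q\}.$$
Each $z\in U$ has a unique coordinate $\lambda(z)$. Our choices will have the following properties.

- **(U1)** $x_j\in U$ and $\lambda(x_j)\le\rho$.
- **(U2)** For each wall with $\kappa\cdot v\ne0$, there is a sign $\sigma_g$ such that $\sigma_g\,g(z)\ge\lambda(z)/4$ on $U$.
- **(U3)** $\|z-\bar\xi\|\le E\lambda(z)$ on $U$.

Apply Lemma 4 to write $x_j-\bar\xi=\lambda_0v_0+x'$, where $\rho/V\le\lambda_0\le\rho$. Call $g$ *small* if $|g(\bar\xi)|\le\lambda_0/2$, and *large* if $|g(\bar\xi)|\ge QV\lambda_0$.

*Case 1: every $g$ is small or large.* Take $\xi=\bar\xi$, $v=v_0$, the index $i$ of Lemma 4, and
$$r=\max\big(\{E^3\}\cup\{2|g(\bar\xi)|:g\text{ small}\}\big),\qquad R=\frac{\min\big(\{\Omega\}\cup\{|g(\bar\xi)|:g\text{ large}\}\big)}{QV}.$$
Then $r\le\lambda_0\le R$, which gives (U1). Property (U3) is immediate.

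If $z\in U$ and $\kappa\cdot v\ne0$, then $\kappa\cdot(z-\xi)$ has the sign of $\kappa\cdot v$. Its absolute value lies between $7\lambda(z)/8$ and $QV\lambda(z)/4$. Thus (U2) holds with the sign of $\kappa\cdot v$ for small $g$, and with the sign of $g(\bar\xi)$ for large $g$.

*Case 2: some $g$ is neither.* For this $g$, put $\gamma=|g(\bar\xi)|$, so that $\rho/(2V)<\gamma<QV\rho$.

The restricted slopes of the walls with $|H_{x_j}(\omega+x_j)|<\theta$ do not span $\mathbb R^I$. By Cramer's rule, some nonzero $v\in\mathbb Z^I$ of norm at most $V$ is orthogonal to all of them. Choose $i$ with $|v_i|=\|v\|$. Since $\theta\ge\rho/(2V)$, inequality (5) shows that every wall with $\kappa\cdot v\ne0$ has $|g(x_j)|\ge\rho/(4V)$.

Put $r=\gamma/(4Q^2V^3)$ and $R=2r$. Then
$$E^3\le\frac{\rho}{8Q^2V^4}<r<\frac{\rho}{4QV^2}.$$
By rounding, choose $w\in\mathbb Z^I$ such that $\xi=\bar\xi+(r/Q)w$ satisfies $\|x_j-\xi-\frac32rv\|\le r/(2Q)$. Here $\|w\|\le V^{O(1)}$. Splitting the rounding error along $v$ and $\mathbb R^{I\setminus\{i\}}$ gives (U1).

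Every $z\in U$ is within $2Vr$ of $x_j$. This gives (U3). It also gives $|g(z)-g(x_j)|\le QVr/4$. Since $|g(x_j)|\ge QVr$ whenever $\kappa\cdot v\ne0$, property (U2) follows.

**(c) Descending.** We first record a consequence of Lemma 8. Let $z\in U$. Call $z'\in\mathbb R^n$ *admissible for $z$* if $\sigma_g\,g(z')\ge E\ln\lambda(z)$ for every wall with $\kappa\cdot v\ne0$. By (5) and (U3), this implies $\sigma_gH_z(\omega+z')\ge C$. By (U2), every point within distance 1 of some $z''\in U$ with $\lambda(z'')\ge\lambda(z)$ is admissible for $z$.

If $z_1,z_2$ are admissible for $z$ and $z_1-z_2\in\mathbb Rv$, then for $c\in\{0,2\}$,
$$(z,\omega+z_1)\in Z_j^{[c]}\ \Longrightarrow\ (z,\omega+z_2)\in Z_j^{[c+2]}. \tag{6}$$
Indeed, the perturbation from Lemma 8 moves the first point into $Z_j^{[c+1]}$. The second perturbed point has the same signs, so it lies there too. Undoing the perturbation gives (6).

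Define $Z_{j+1}$ by (3). Let $\pi$ be the projection along $v$ onto $\mathbb R^{I\setminus\{i\}}$, and put
$$x_{j+1}=\pi(x_j-\xi),\qquad u_{j+1}=\pi(u_j-\xi),\qquad \omega_{j+1}=\omega+\xi+Rv.$$
By (U1), $\|x_{j+1}\|\le\rho\le\|x\|$. Write $\lambda=\lambda(x_j)$. Two points are admissible for $x_j$.

- *The point $u_j$.* The pair $(g(x_j),g(u_j))$ is compatible, so (U2) gives
$$\sigma_g\,g(u_j)\ge\min\big(\lambda/4-1,\ E^4\ln(\lambda/4)\big)\ge E\ln\lambda.$$
- *The point $\xi+Rv+u_{j+1}$.* For each coordinate $k$, the forms $R/Q\pm(x_{j+1})_k$ are nonnegative. Compatibility therefore gives $\|u_{j+1}\|\le R/Q+1$. So this point is within distance 1 of a point of $U$ with coordinate $R$.

These two points differ by a multiple of $v$. By (6), $(x_j,\omega_{j+1}+u_{j+1})\in Z_j^{[2]}$. Hence $(x_{j+1},\omega_{j+1}+u_{j+1})\in Z_{j+1}$.

**(d) Heights.** A stage uses at most $s+2$ further lists of the tower. Each center $\xi_{l+1}$ is computed by Cramer's rule directly from $\omega$ and at most $2n$ forms of height at most $\Delta$. The previous center only determines which forms are selected, so heights do not accumulate in (a).

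Parts (b) and (c) combine $\bar\xi$, $\omega$, $x_j$ and boundedly many further such forms, using rational coefficients of height $V^{O(1)}$. The numbers $E^3$ and $\Omega$ enter as entries of $B$, never as coefficients. So every form used in a stage, and the map to $(x_{j+1},\omega_{j+1},B)$, has height at most $h_0$ in $(x_j,\omega_j,B)$. Composing at most $n+1$ such maps gives height at most $h$.

**(e) Ascending.** After at most $n$ descents, we have a point of defect below $\varepsilon$. Suppose that $(x',w)\in Z_{j+1}$ has defect $\epsilon'\le1$, and use the data of stage $j$. Write
$$w=\omega_j+\xi+Rv+x'+e',\qquad \|e'\|=\epsilon'.$$
By (3), there is $z=\xi+\lambda v+x'\in U$ with $(z,w)\in Z_j^{[2]}$. The point $\xi+Rv+x'$ also lies in $U$. Thus both $\xi+Rv+x'+e'$ and $z+e'$ are admissible for $z$.

By (6), $(z,\omega_j+z+e')\in Z_j^{[4]}$. So $Z_j$ contains a point of defect at most $\epsilon'+8\varepsilon$. By induction, $Z_0$ contains a point of defect below $(8n+1)\varepsilon<2^{-L}\le\delta$. ∎

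*Proof of Theorem 9.* It remains to remove the dependence on $\Omega$. Choose a tower $B(\Omega)$ for every positive integer $\Omega$, padded with zeros to length $M_0$. Pass to a subsequence on which $k\cdot B(\Omega)$ converges in $[-\infty,\infty]$ for every integer vector $k$ with $\|k\|\le h$.

Among the vectors $k$ with finite limits, choose a maximal linearly independent family. Let $\alpha$ list their limits. By Cramer's rule, every finite limit is a form in $\alpha$ of height at most $M_0!\,h^{M_0}$. If $m=0$, use instead the explicit towers of Lemma 10 and $\alpha=1$. The finite limits are then integers of absolute value at most $2hE^3$.

Put $N_0=E^4M_0!\,h^{M_0+1}$. Suppose that $(x,u)\in Z_0$ and that $((x,\alpha),(u,\alpha))$ is $N_0$-consistent. For a form $\varphi$ of height at most $h$, consider the pair
$$\big(\varphi(x,B(\Omega)),\ \varphi(u,B(\Omega))\big).$$
The difference of its entries is independent of $\Omega$. Either both entries tend to the same infinity, or the pair converges to an $N_0$-compatible pair. In both cases it is eventually $E^4$-compatible.

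By part (d), the proof of Lemma 11 uses consistency only for these finitely many forms. It therefore applies for large $\Omega$ and gives the desired point.

Finally, choose $p$ so that $M\ge M_0$ and $N\ge2N_0$, padding $\alpha$ with zeros if necessary. Replacing $\alpha'$ by $\alpha$ changes a form of height at most $N_0$ by at most $MN_0N^{-3}\le1/N$. So the hypothesis of the theorem implies the $N_0$-consistency just used. ∎

### 3.4 Details of Steps 2–4 of the Algorithm

***Step 2.*** By Theorem 2, the set $X$ defined by $\mathrm{Bad}$ has a format $L$ that is polynomial in the input size. Enlarge $L$ so that $\delta\ge2^{-L}$. We only need this bound and do not perform the elimination.

Take $M$ and $N$ from Theorem 9, and put $\eta=N^{-3}$. For $\alpha,\beta\in\mathbb R^M$, let $\mathrm{Safe}(t,\alpha,\beta)$ state that $\beta>0$ and that there are no $x,y,\beta'$ with
$$\mathrm{Bad}(t,x,y)\ \wedge\ \frac{\beta}{1+\eta}\le\beta'\le(1+\eta)\beta\ \wedge\ \mathrm{Rel}_N\big((x,\alpha),(y,\beta')\big). \tag{7}$$
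This is a universal formula of polynomial size.

***Step 3.*** By Theorem 2, the set
$$Y=\{(\alpha,\beta):\exists t\ \mathrm{Safe}(t,\alpha,\beta)\}$$
has polynomial format $L'$. Enlarge $L'$ so that $\eta/2\ge2^{-L'}$, and put $N_1=2^{3p(L')}$. Define
$$\mathrm{Cal}(\alpha,\beta)\ :=\ \exists\beta_0\ \ \mathrm{Rel}_{N_1}\big((\alpha,1),(\beta,\beta_0)\big).$$
We have now constructed, in polynomial time, the purely polynomial sentence
$$\exists t,\alpha,\beta\quad \mathrm{Cal}(\alpha,\beta)\wedge\mathrm{Safe}(t,\alpha,\beta). \tag{8}$$

Convert (7) into quadratic equations $f_i=0$, treating $(t,\alpha,\beta)$ as parameters. Write the identity of Theorem 3 with unknown multipliers of the degree given there. As in [GHMM], represent the sum of squares by a Cholesky factor and equate coefficients. Add $\beta>0$ and make the constraints quadratic with auxiliary unknowns.

Call the result $\mathsf{QP}_0$. Since the degree bound is independent of the coefficients, its projection to $(t,\alpha,\beta)$ is exactly $\mathrm{Safe}$. Let $\mathsf{QP}(\Gamma,\delta)$ be its conjunction with the quadratic encoding of $\mathrm{Cal}$. This QP has elementary size, and it is feasible exactly when (8) holds.

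***Step 4.*** If $\mathsf{QP}(\Gamma,\delta)$ is infeasible, report that there is no $\delta$-tolerant solution. Otherwise, enumerate the closed rational boxes contained in the open set
$$G=\{(\alpha,\beta):\beta>0,\ \|\ln\beta-\alpha\|<\eta/2\}.$$
They can be enumerated by evaluating logarithms with increasing precision. For each box, solve $\mathsf{QP}_0$ with $(\alpha,\beta)$ confined to that box. Return the $t$-part of the first solution found. All QPs are solved exactly, and the output consists of real algebraic numbers.

### 3.5 Soundness and Completeness

**Theorem 12 (Soundness).** *If $\mathsf{QP}(\Gamma,\delta)$ is feasible, then Step 4 terminates and returns a solution of $\Gamma$.*

*Proof.* Suppose that $\mathrm{Safe}(t,\alpha,\beta)$ holds with $(\alpha,\beta)\in G$. If $t$ admitted a violation, then $\mathrm{Bad}(t,x,\exp x)$ would hold for some $x$. Since $\eta/2\le\ln(1+\eta)$, Lemma 5(1) shows that $y=\exp x$ and $\beta'=\exp\alpha$ would satisfy (7). This is a contradiction, so every returned vector is a solution.

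For termination, feasibility gives a point $(\alpha,\beta)\in Y$ and a number $\beta_0>0$ such that $((\alpha,1),(\ln\beta,\ln\beta_0))$ is $N_1$-consistent. In particular, $|\ln\beta_0-1|<1/N_1$. Apply the case $m=0$ of Theorem 9 to $Y$, with tolerance $\eta/2$. It follows that $Y$ meets $G$, and hence one of the enumerated boxes. ∎

**Theorem 13 (Completeness).** *Every $\delta$-tolerant solution of $\Gamma$ extends to a solution of $\mathsf{QP}(\Gamma,\delta)$ with $\beta=\exp\alpha$. Consequently, the algorithm synthesizes a correct program whenever a $\delta$-tolerant one exists. Neither boundedness nor strong positivity is required.*

*Proof.* Let $t$ be $\delta$-tolerant. Take its anchors $\alpha$ from Theorem 9 and put $\beta=\exp\alpha$. Then $\mathrm{Cal}(\alpha,\beta)$ holds by Lemma 5(1).

Suppose that (7) had a solution. Then $\alpha'=\ln\beta'$ would be within $\eta$ of $\alpha$. By Lemma 5(2), $((x,\alpha),(\ln y,\alpha'))$ would be $N$-consistent. Theorem 9 and (1) would give a $\delta$-violation, which is a contradiction. Thus $\mathrm{Safe}(t,\alpha,\beta)$ holds, and Theorem 3 supplies the multipliers. ∎

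For a polynomial sketch, every solution is $\delta$-tolerant. On rational inputs, these theorems therefore include the guarantee of [GHMM].

***Weakening Tolerance.*** We may conjoin to $\mathrm{Bad}$ any finite set of rational polynomial laws that hold on the graph of exp. Examples are monotonicity and $x_i+x_j=x_k\Rightarrow y_iy_j=y_k$. The solutions and both proofs are unchanged. Completeness then requires tolerance only to errors that respect these laws.

## 4 Complexity and Limits of the Approach

The class $\exists\forall\mathbb R$ consists of the problems that reduce in polynomial time to the truth of $\exists\forall$ sentences over $(\mathbb R,+,\times,<)$. It is contained in PSPACE; see [SŠ].

**Theorem 14.** *Distinguishing sketches that have a $\delta$-tolerant solution from sketches that have no solution is $\exists\forall\mathbb R$-complete as a promise problem. It is polynomial-time equivalent to the solvability of polynomial sketches.*

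*Proof.* By Theorems 12 and 13, sentence (8) is true in the first case and false in the second. It is an $\exists\forall$ sentence and is constructed in polynomial time.

Conversely, given a polynomial sentence $\exists t\,\forall w\ \psi(t,w)$, take program variables $v,w$, the pre-condition $v=t$, the body `skip` and the post-condition $\psi(v,w)$. This polynomial sketch is solvable exactly when the sentence is true. All its solutions are tolerant. ∎

***Why the Coefficients Need Recovery.*** Consider `skip` with a trivial pre-condition and the post-condition $\exp(t_1)<t_2$. Suppose a semialgebraic set contained all $\delta$-tolerant solutions and only solutions. Its lower boundary would be a semialgebraic function between $\exp(t_1)$ and $\exp(t_1+\delta)$, which is impossible. So no single QP can project onto such a set. This is why Step 4 imposes $(\alpha,\beta)\in G$ before reading off $t$.

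***Size of the Output.*** The post-condition $\exp(\exp(\cdots\exp(1)\cdots))<t$ has $\delta$-tolerant solutions for every $\delta$. With $k$ nested calls, every solution exceeds a tower of height $k$. Thus Theorem 14 decides the promise problem in polynomial space even when no solution has an elementary-length binary representation.

***The Case $\delta=0$.*** A sketch without holes can assert that a given polynomial in $x_1,\dots,x_n,\exp(x_1),\dots,\exp(x_n)$ with rational coefficients has no real zero. By Macintyre and Wilkie [MW], an algorithm for that question would decide the whole theory of real exponentiation. Removing the tolerance hypothesis from a terminating algorithm would therefore solve Tarski's problem.
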